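# A Short Proof of the Analog Stable Simulation of Discrete Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite recurrent network of threshold neurons can be simulated step by step, for an unlimited time, by an analog network of the same size. It suffices that the activation function has different finite limits at $\pm\infty$ and that the initial state and inputs are represented accurately enough. This theorem is due to Šíma, who gave explicit weights and an explicit tolerance. We prove it, with the same weights and constants, by one substitution and one estimate. These yield a two-sided inequality between the analog and discrete excitations, from which both output values are read off. No auxiliary neuron and no decoding of the analog inputs is needed. Symmetric networks and bounded rounding errors are covered as well.

**Keywords:** analog neural network, threshold neuron, stable simulation, activation function, short proof

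## 1 Introduction

Finite recurrent networks of threshold neurons which read their input one symbol at a time accept exactly the regular languages [5]. Economical constructions are known, starting either from an automaton [3, 4] or from a regular expression [10]. When the threshold is replaced by a sigmoid, the neuron states only approximate bits, and one has to show that the errors do not build up over a long input.

This has been done in several settings. Omlin and Giles [7] encoded automata stably in second-order networks with the standard sigmoid. Carrasco, Forcada, Valdés-Muñoz and Ñeco [2] treated first- and second-order networks with positive, bounded, continuous, strictly increasing activation functions. Siegelmann [8] showed that any activation function with different finite limits at $\pm\infty$ gives at least the power of finite automata. For this class of functions, Šíma [9] proved that every finite discrete network can be simulated in real time by changing only its weights, and that symmetry can be preserved. Carrasco and Forcada [1] applied his result to tree automata.

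The main result of [9] concerns a single neuron, and its proof has four stages:

1. The discrete neuron is replaced by an equivalent one whose excitation is bounded away from zero on both sides.
2. An affine map decodes the analog inputs into approximate bits. The weights and the precision are carried through this map.
3. The effect of the approximation is estimated.
4. The margin, the error and the scaling factor are combined separately for each output value.

This takes thirteen numbered formulas, (13)–(25) in [9], with one output value left to analogy.

In this note we prove the same theorem by bounding the *difference* between the analog excitation and a multiple of the original discrete one. The input bits cancel in this difference, so it can be bounded once, without knowing whether the neuron fires. The first two stages then disappear, and the fourth reduces to reading the two sides of one inequality. The complete proof has three formulas and uses no lemma. It is given in Section 2, and the network theorem is derived in Section 3.

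What is simplified here is the verification, and we claim no new simulation mechanism. The weights, including the shift of the bias, and the triangle-inequality estimate of the input error are taken from [9]. Saturating a sigmoid by large weights is a standard device (see also [2, 7, 11]). Maass and Orponen [6] independently found the technique of [9] while studying noisy networks. Our detailed comparison is with the text of [9]; for [6] we rely on Šíma's statement that the technique is the same.

## 2 One-Neuron Simulation

A *neuron* with $n\ge1$ inputs $x_1,\ldots,x_n$ and real weights $w_0,\ldots,w_n$ applies an *activation function* to its *excitation*

$$s=w_0+\sum_{i=1}^n w_ix_i\,. \tag{1}$$

A *discrete neuron* has inputs in $\{0,1\}$ and uses the *hard limiter*, given by $\sigma_H(s)=1$ for $s\ge0$ and $\sigma_H(s)=0$ for $s<0$. An *analog neuron* has real inputs and uses a function $\sigma:\mathbb R\to\mathbb R$ with finite limits

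$$\lim_{u\to-\infty}\sigma(u)=a\,,\qquad \lim_{u\to\infty}\sigma(u)=b\,,\qquad a\ne b\,. \tag{2}$$

We do not require $\sigma$ to be continuous or monotone, and $b<a$ is allowed.

A real number $y$ *represents* a bit $x$ *with precision* $\delta>0$ if

$$y=a+(b-a)x+e\qquad\text{where } |e|<\delta\,. \tag{3}$$

Thus the numbers close to $a$ represent $0$, and those close to $b$ represent $1$. As in [9], all precisions are at most $|b-a|/2$, so that no number represents both bits. We write $r_\delta[x]$ for an arbitrary number representing $x$ with precision $\delta$, and $r_\varepsilon^{-1}[y]$ for the bit which $y$ represents with precision $\varepsilon$.

**Theorem 1** (Šíma [9]) *Let $\sigma$ satisfy (2). Given a discrete neuron with weights $w_0,\ldots,w_n$, let $\xi,w>0$ be such that*

$$s\notin(-\xi,0)\ \text{ for all binary inputs},\qquad |w_i|\le w\quad(i=1,\ldots,n)\,. \tag{4}$$

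*Let the input precision $\delta$ and the output precision $\varepsilon$ satisfy*

$$0<\varepsilon\le\delta=k_\delta\,\frac{\xi|b-a|}{2nw}\qquad\text{where } 0<k_\delta<1\,, \tag{5}$$

*and choose $\alpha_1,\alpha_2$, as (2) permits, so that*

$$|\sigma(u)-a|<\varepsilon\ \text{ for } u<\alpha_1\,,\qquad |\sigma(u)-b|<\varepsilon\ \text{ for } u>\alpha_2\,. \tag{6}$$

*For any $K>0$ with*

$$K>\frac{2\max(-\alpha_1,\alpha_2)}{\xi(1-k_\delta)} \tag{7}$$

*define the analog weights*

$$v_i=\frac{Kw_i}{b-a}\quad(i=1,\ldots,n)\,,\qquad v_0=K\Big(w_0+\frac{\xi}{2}\Big)-a\sum_{i=1}^n v_i\,. \tag{8}$$

*Then, for all $x_1,\ldots,x_n\in\{0,1\}$ and all their representations,*

$$\sigma_H\Big(w_0+\sum_{i=1}^n w_ix_i\Big)=r_\varepsilon^{-1}\Big[\sigma\Big(v_0+\sum_{i=1}^n v_i\,r_\delta[x_i]\Big)\Big]\,. \tag{9}$$

The statement in [9] is the case where $\xi$ is the least nonzero value of $|s|$ on binary inputs and $w=\max_{1\le i\le n}|w_i|$. These values satisfy (4). The form (4) also admits neurons with $w_1=\cdots=w_n=0$.

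**Proof:** Let $s$ and $u$ be the arguments of $\sigma_H$ and $\sigma$ in (9), and write $r_\delta[x_i]=a+(b-a)x_i+e_i$ with $|e_i|<\delta$. Substituting (8) gives

$$u-Ks=\frac{K\xi}{2}+\sum_{i=1}^n v_ie_i\,. \tag{10}$$

By (4), (5) and (7), in this order,

$$\Big|\sum_{i=1}^n v_ie_i\Big|\le\frac{nKw\delta}{|b-a|}=k_\delta\frac{K\xi}{2}<\frac{K\xi}{2}-\max(-\alpha_1,\alpha_2)\,. \tag{11}$$

Hence

$$\alpha_2+Ks\;<\;u\;<\;\alpha_1+K(s+\xi)\,. \tag{12}$$

If $s\ge0$, then $u>\alpha_2$. If $s<0$, then $s+\xi\le0$ by (4), so $u<\alpha_1$. In either case (6) gives (9). □

As an example, take the standard sigmoid $\sigma_S(u)=1/(1+\exp(-u))$ and $\varepsilon<1/2$. Then $a=0$, $b=1$, and we may put $\alpha_2=-\alpha_1=\alpha$ where $\alpha=\ln\frac{1-\varepsilon}{\varepsilon}>0$. The weights become

$$v_0=K\Big(w_0+\frac\xi2\Big)\,,\qquad v_i=Kw_i\quad(i=1,\ldots,n)\,,\qquad K>\frac{2\alpha}{\xi(1-k_\delta)}\,. \tag{13}$$

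This example also shows that the constants obtained from the single estimate (11) cannot be improved in general. The observation is not needed for either theorem. Consider the disjunction, with $w_0=-1$ and $w_1=\cdots=w_n=1$, so that $\xi=w=1$ and $\delta=k_\delta/(2n)$. Suppose that some weights $v_0,\ldots,v_n$, not necessarily of the form (8), satisfy (9), and let $\bar v$ be the mean of $v_1,\ldots,v_n$.

For $0<t<\delta$, the input $(t,\ldots,t)$ represents the zero vector, so $v_0+nt\bar v<-\alpha$. The $i$th unit vector minus $(t,\ldots,t)$ represents that unit vector, so $v_0+v_i-nt\bar v>\alpha$. Averaging over $i$ and subtracting the first inequality gives $(1-2nt)\bar v>2\alpha$. Letting $t\to\delta$, we obtain $\bar v\ge2\alpha/(1-k_\delta)$, which matches (13). This argument uses errors of both signs, as (3) allows, and does not apply when the inputs are confined to $(0,1)$.

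## 3 Neural Network Simulation

A *recurrent network* is a finite directed graph whose vertices are neurons. Neuron $j$ has a bias $w_{j0}$ and reads the state of each predecessor $i$ with a weight $w_{ji}$. The network is *symmetric* if $w_{ji}=w_{ij}$ for all neurons $i,j$, where missing edges have weight zero. A computation begins in a given initial state. In each step the *input neurons* may receive new external values, and an arbitrary set of the other neurons recompute their states. All remaining states are kept.

We run a discrete and an analog network on the same graph with the same update schedule. We assume that the analog initial state and external inputs represent the discrete ones with precision $\delta$. The simulation is *real-time and stable with precision* $\delta$ if, in every such pair of computations, each analog neuron represents its discrete counterpart with precision $\delta$ after every step.

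To construct the analog network, choose numbers $\xi,w$ as in (4) for each non-input neuron. A neuron with no predecessor is regarded as having one input of weight zero. Let $\delta$ satisfy (5) for all these neurons, each with its own $n,\xi,w,k_\delta$. Every sufficiently small $\delta>0$ does so. Fix $0<\varepsilon\le\delta$ and $\alpha_1,\alpha_2$ as in (6). Since the network is finite, a single $K>0$ satisfies (7) for all neurons, and we use it in (8). Every edge weight is then multiplied by the same number $K/(b-a)$, which preserves both the graph and symmetry.

Stability follows by induction on the steps. The initial state is represented with precision $\delta$ by assumption, and so is each new external value. A neuron which is not updated keeps its representation. An updated neuron reads states represented with precision $\delta$, so by Theorem 1 its new state is represented with precision $\varepsilon\le\delta$. An additional error of absolute value at most $\delta-\varepsilon$ still leaves it represented with precision $\delta$. We have proved the network theorem, together with a bound on the admissible rounding error.

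**Theorem 2** (Šíma [9]) *Let a finite discrete recurrent network be given, let $\sigma$ satisfy (2), and let the precision $\delta$ satisfy (5) for all non-input neurons. Then an analog network on the same graph, with activation function $\sigma$, simulates it in real time and stably with precision $\delta$, for computations of any length. If the discrete network is symmetric, so is the analog one. For any given $0<\varepsilon\le\delta$, the weights can be chosen so that this remains true when every newly computed state is perturbed by at most $\delta-\varepsilon$.*

As observed in [9], size bounds for discrete acceptors therefore carry over to every activation function satisfying (2). Over a binary alphabet, and with the input timing of the respective discrete constructions, $O(\sqrt m)$ analog neurons suffice for a deterministic automaton with $m$ states [3, 4], and $O(\ell)$ suffice for a regular expression of length $\ell$ [10].
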